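\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\DeclareMathOperator{\SVMin}{\underline\sigma}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}

\title{\LARGE\bf Bit complexity of learning stabilizing gains and Lyapunov matrices from quantized data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the total number of bits of quantized state data needed to design a static stabilizing gain for an unknown discrete-time linear system.
We consider noise-free systems with $n$ states and $m$ inputs, where $m$ divides $n$, the state matrix has norm at most a fixed $\alpha>1$, and the smallest singular value of a normalized controllability matrix has a fixed positive lower bound.
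Experiments may be adaptive, with inputs of unrestricted size.
We show that obtaining a gain together with a Lyapunov matrix takes $\frac{n^3}{6m}\log_2\alpha+O(n^2\log n)$ bits in the worst case, whereas $O(n^2\log n)$ bits suffice for a gain alone.
If $m=1$ and each coordinate is quantized separately, both tasks take $\frac{n^3}{2}\log_2\alpha+O(n^2\log n)$ bits.
Consequently, for single-input systems in this class, a suitably tuned version of a recent design of Li and Yang is optimal up to a constant factor.
Its order can be improved, but only by giving up both its Lyapunov matrix and its coordinatewise quantizer.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many data-driven control methods obtain a feedback gain by solving a semidefinite program (SDP) built from a measured trajectory \cite{DT20,DT21,WCM22}.
The solution includes a Lyapunov matrix, which certifies stability of the unknown closed loop.
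When measurements arrive over a digital channel, both the gain and this matrix must be inferred from finitely many bits.

For a known system, the data rate needed for stabilization is well understood \cite{NFZE07}.
For an unknown system, Li and Yang \cite{LY26} recently gave a two-stage scheme that uses only finite-valued quantizers.
Its design stage records the state on hypercubic grids and solves an SDP for a gain and a Lyapunov matrix, both of which are used in its stabilization stage.
Their conditions are sufficient ones, and leave open how much communication the design stage really needs.

Several works address neighboring questions.
Quantization densities for design and for feedback are compared in \cite{TCI25}, and the growth with the time horizon of the bits needed for online linear quadratic regulation is studied in \cite{HKH26}.
Learning to stabilize can require exponentially many noisy samples \cite{TZMMP22}, and two exponentially close systems may have no common stabilizing gain \cite{ZLDOS23}.
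Finite covers of a set of systems by quadratically stabilizable subsets are used for switching control in \cite{FB86,SHW26}.
The gap between common gains and common quadratic certificates in higher dimensions is raised, for noisy experiments, in \cite{PD26}.
To our knowledge, the dependence of the total number of design bits on the dimension has not been determined.

We study this dependence for noise-free systems with $\|A\|\le\alpha$, where $\alpha>1$, and with $m$ dividing $n$, under the uniform controllability condition \eqref{eq:class}.

First, a gain with a Lyapunov matrix requires $\frac{n^3}{6m}\log\alpha-O(n^2\log n)$ bits, for any inputs and quantizers.
For $m=1$, coordinatewise quantizers require three times this leading term, even if no Lyapunov matrix is requested.

Second, we construct designs that attain both leading terms, and one that finds a gain alone with $O(n^2\log n)$ bits.
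For fixed $m$, a Lyapunov matrix therefore increases the communication by a factor of order at least $n/\log n$.
These designs are adaptive and use large inputs.
For $m=1$, we also show that the design of \cite{LY26}, which uses a bounded open-loop input, can be run with $O(n^3)$ bits.

Section~\ref{sec:pre} defines the designs and their cost, and Section~\ref{sec:main} states the main results.
Sections~\ref{sec:low} and~\ref{sec:up} prove the lower and upper bounds.
Section~\ref{sec:end} lists open questions.

\emph{Notation:}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\SVMin$ for the smallest singular value, and $\vol$ for Lebesgue measure.
The standard basis vectors are $e_i$.
Logarithms are to base $2$ unless indicated.
Constants in $O(\cdot)$ depend only on $\alpha$, or only on $a$ in Section~\ref{ssec:coord}.

\section{Problem formulation}\label{sec:pre}
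Consider the system
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bu(k),\qquad \|x(0)\|_\infty\le1,
\end{equation}
with $x(k)\in\R^n$, $u(k)\in\R^m$, and $n=m\nu$ for an integer $\nu$.
Given $\alpha>1$ and $\rho\in(0,1/2]$, let
\[
F:=A/\alpha,\qquad C:=\begin{bmatrix}B&FB&\cdots&F^{\nu-1}B\end{bmatrix}\in\R^{n\times n},\qquad M:=2n/\rho.
\]
The initial state is unknown, and $(A,B)$ is only known to belong to
\begin{equation}\label{eq:class}
\Sigma:=\{(A,B):\|A\|\le\alpha,\ \|B\|\le1,\ \SVMin(C)\ge\rho\}.
\end{equation}
The bounds on $A$, $B$, and $x(0)$ are those of \cite{LY26} after rescaling.
The last condition quantifies controllability.
It holds for some $\rho$ for almost every pair, and for every controllable pair if $m=1$.

A gain $K\in\R^{m\times n}$ is \emph{stabilizing} if $A+BK$ is Schur stable.
A \emph{certificate} is a pair $(K,P)$ with $P\succ0$ and
\begin{equation}\label{eq:cert}
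(A+BK)P(A+BK)^\top\prec P.
\end{equation}
Equivalently, $A+BK$ is a strict contraction in the norm $(x^\top P^{-1}x)^{1/2}$.

\subsection{Quantization schemes and their cost}
At each time $k$, a \emph{design} selects a Borel partition of $\R^n$ into finitely many cells, say $c_k$, and receives the index of the cell containing $x(k)$.
It then either selects $u(k)$, or stops and returns its output.
All choices are functions of the indices received so far.
The \emph{cost} of a run is $\sum_k\log c_k$ bits.
Steps with $c_k=1$ are thus free, and neither the duration nor the input size is restricted.

A design is \emph{coordinatewise} if each partition is a product of $n$ partitions of $\R$.
A special case is a \emph{hypercubic} design, as in \cite{LY26}: it guarantees $\|x(k)\|_\infty\le E_k$ and divides $[-E_k,E_k]^n$ into $N_k^n$ equal cubes, with the outer cells formally extended to infinity.

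The sequence of indices in a completed run is its \emph{transcript}.
If the indices were drawn uniformly at random, a transcript of cost $b$ would occur with probability $2^{-b}$.
Hence
\begin{equation}\label{eq:kraft}
\text{a design has at most $2^b$ transcripts of cost at most $b$.}
\end{equation}

Let $b^{\rm gain}$ and $b^{\rm cert}$ be the least worst-case costs of designs that return a stabilizing gain and a certificate, respectively, for all $(A,B)\in\Sigma$ and all admissible $x(0)$.
The subscript $\square$ restricts the minimum to coordinatewise designs.

\section{Bit complexity of controller design}\label{sec:main}
Our main theorem compares these four quantities.

\begin{thm}\label{thm:main}
Fix $\alpha>1$. For all sufficiently large $n$, all $m$ dividing $n$, and all $\rho\in(0,1/2]$, the following hold.
\begin{enumerate}
\item The cost of a certificate is
\[
b^{\rm cert}=\frac{n^3}{6m}\log\alpha+O(n^2\log M).
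\]
\item The cost of a gain satisfies $b^{\rm gain}=O(n^2\log M)$.
If $m=1$, then also $b^{\rm gain}\ge\frac{n^2}{2}\log\alpha-O(n\log n)$.
\item Some hypercubic design returns a certificate at cost at most $\frac{n^3}{2m}\log\alpha+O(n^2\log M)$.
If $m=1$, then both $b^{\rm gain}_\square$ and $b^{\rm cert}_\square$ equal
\[
\frac{n^3}{2}\log\alpha+O(n^2\log M).
\]
\end{enumerate}
\end{thm}

The cubic terms dominate whenever $m\log M=o(n)$.
The design stage of \cite{LY26} is hypercubic and returns a certificate, so for $m=1$ each of these two features forces a cubic cost.
The next result shows that it attains this order.

\begin{prop}\label{prop:LY}
Let $m=1$, $n\ge4$, and $(A,B)\in\Sigma$.
Run the design stage of \cite{LY26} with its measurement-dependent range update, regularization weight $\omega=1$, data length $2n+1$, and input $u(n)=1$, $u(k)=0$ for $k\ne n$.
There is a quantization error bound $\delta$, depending only on $n,\alpha,\rho$, such that the SDP is feasible, every optimal solution gives a certificate, and the cost is $O(n^3+n^2\log M)$.
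\end{prop}

The lower bounds in Theorem~\ref{thm:main} are proved in Section~\ref{sec:low}.
The upper bounds and Proposition~\ref{prop:LY} are proved in Section~\ref{sec:up}.

\section{Lower bounds}\label{sec:low}

\subsection{Designs that return a Lyapunov matrix}\label{ssec:cert}
Our second theorem is local and nonasymptotic. It applies near any system with many expanding directions, even if $B$ is known.

\begin{thm}\label{thm:cert}
Let $a>1$, $\varepsilon\in(0,1]$, and $B\in\R^{n\times m}$.
Suppose that $A_*$ has an invariant subspace $\mathcal V$ of dimension $n_u\ge m$ on which $\|A_*v\|\ge(a+\varepsilon)\|v\|$.
Any design that returns a certificate for every $(A,B)$ with $\|A-A_*\|\le\varepsilon$ has worst-case cost at least
\begin{equation}\label{eq:certlow}
\frac{(n_u-m)^3}{6m}\log a-n_u^2\log\frac{n_u}{\varepsilon}.
\end{equation}
\end{thm}

The proof first shows that the eigenvalues of any Lyapunov function, restricted to $\mathcal V$, are geometrically spread.
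This is a relative of the known eigenvalue decay for Lyapunov equations with low-rank right-hand sides \cite{P00}.
It then shows that such a function can serve only a very small set of systems.

\begin{proof}
Let $\Delta$ vanish on $\mathcal V^\perp$ and act on $\mathcal V$, in a fixed orthonormal basis, by a matrix with independent entries uniform on $[-\varepsilon/n_u,\varepsilon/n_u]$.
Then $\|\Delta\|\le\varepsilon$.
The matrix $A:=A_*+\Delta$ preserves $\mathcal V$ and satisfies $\|Av\|\ge a\|v\|$ there.

Fix a pair $(K,P)$ that is a certificate for at least one such $A$, and let $V(x):=x^\top P^{-1}x$.
Let $\lambda_1\le\dots\le\lambda_{n_u}$ be the eigenvalues of the restriction of $V$ to $\mathcal V$, with orthonormal eigenvectors $v_i$.
For $j\le n_u-m$, the space $\mathcal W:=\operatorname{span}\{v_1,\dots,v_{j+m}\}\cap\ker K$ has dimension at least $j$.
For $x\in\mathcal W$, we have $Ax=(A+BK)x$, so
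\[
V(Ax)\le V(x)\le\lambda_{j+m}\|x\|^2\le a^{-2}\lambda_{j+m}\|Ax\|^2.
\]
Since $A\mathcal W\subset\mathcal V$ has dimension at least $j$, the Courant--Fischer theorem gives
\begin{equation}\label{eq:spread}
\lambda_j\le a^{-2}\lambda_{j+m}.
\end{equation}

Suppose that $(K,P)$ is a certificate for two perturbations $\Delta$ and $\Delta'$.
Then $\Delta-\Delta'$ is a difference of two contractions in the norm $\sqrt V$, so $V((\Delta-\Delta')v_j)\le4\lambda_j$.
As $(\Delta-\Delta')v_j\in\mathcal V$, it follows from \eqref{eq:spread} that
\[
|v_i^\top(\Delta-\Delta')v_j|\le2\sqrt{\lambda_j/\lambda_i}\le2a^{-\lfloor(i-j)/m\rfloor},\qquad i>j.
\]
For $i\le j$, the left-hand side is at most $2\varepsilon\le2$.
The numbers $v_i^\top\Delta v_j$ are orthonormal coordinates on the space of perturbations.
Thus, the perturbations certified by $(K,P)$ lie in a box of volume at most $2^{n_u^2}a^{-s}$, where
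\[
s:=\sum_{l=1}^{n_u-1}(n_u-l)\Bigl\lfloor\frac lm\Bigr\rfloor
\ge\frac1m\sum_{l=m}^{n_u-1}(n_u-l)(l-m+1)
=\frac1m\binom{n_u-m+2}{3}\ge\frac{(n_u-m)^3}{6m}.
\]
Each pair is therefore a certificate with probability at most $(n_u/\varepsilon)^{n_u^2}a^{-s}$.
Combining this with \eqref{eq:kraft} yields \eqref{eq:certlow}.
\end{proof}

\begin{rmk}
The proof only counts possible outputs, so \eqref{eq:certlow} also holds for an encoder that knows $(A,B)$ exactly.
Together with the rest of the proof of Theorem~\ref{thm:main}, it shows that the least number of quadratically stabilizable sets covering $\Sigma$ has logarithm $\frac{n^3}{6m}\log\alpha+O(n^2\log M)$.
This quantifies, for $\Sigma$, the finite covers in \cite[Lem.~10]{SHW26}.
In contrast, $M^{O(n^2)}$ gains suffice to stabilize every member of $\Sigma$.
\end{rmk}

\subsection{Coordinatewise designs}\label{ssec:coord}
In this subsection, $m=1$ and $(A_*,B_*)$ is a known controllable pair with $\SVMin(A_*)\ge a>1$ and $\|B_*\|\le1$.
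Let $\mathcal C_*:=[B_*\ A_*B_*\ \cdots\ A_*^{n-1}B_*]$.
The unknown system is
\begin{equation}\label{eq:prior}
(A,B)=(SA_*S^{-1},SB_*),\qquad S:=I+\Delta,\qquad x(0)=0,
\end{equation}
where the entries of $\Delta$ are independent and uniform on $[-n^{-4},n^{-4}]$. In particular, $\|\Delta\|\le n^{-3}$.

Our third theorem shows that quantizing the coordinates separately multiplies the counting bound by almost $n$.

\begin{thm}\label{thm:coord}
There are constants $c$ and $n_0$, depending only on $a$, such that the following holds for $n\ge n_0$.
Suppose that, with probability at least $1/2$ under \eqref{eq:prior}, a design returns a stabilizing gain at cost at most $b$. Then
\[
b\ge H:=\log|\det\mathcal C_*|-cn\log n.
\]
If the design is coordinatewise, then $b\ge(n-c\log n)H$.
\end{thm}

Let $\mathcal K$ be the set of stabilizing gains for $(A_*,B_*)$.
A gain $K$ stabilizes \eqref{eq:prior} if and only if $KS\in\mathcal K$.
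For $L\in\mathcal K$, applying $A_*+B_*L$ to one of its unit eigenvectors gives $a-\|L\|<1$. Hence
\begin{equation}\label{eq:gainlow}
\|L\|>a-1\qquad\forall L\in\mathcal K.
\end{equation}
The proof of Theorem~\ref{thm:coord} uses two lemmas.
The first follows from the volume computation of Fam \cite{F89}, whose argument we recall.

\begin{lem}\label{lem:vol}
$\vol\mathcal K\le2^n/|\det\mathcal C_*|$.
\end{lem}
\begin{proof}
We have $\det(zI-A_*-B_*L)=\det(zI-A_*)-L\operatorname{adj}(zI-A_*)B_*$.
The coefficient of $z^{n-j}$ in $\operatorname{adj}(zI-A_*)B_*$ is the $j$th column of $\mathcal C_*$ plus a combination of earlier columns.
Thus, the affine map from $L$ to the closed-loop coefficients multiplies volume by $|\det\mathcal C_*|$.

By the Schur--Cohn recursion, the real monic Schur polynomials of degree $k$ are the polynomials $zp(z)+rz^{k-1}p(1/z)$ with $|r|<1$ and $p$ real, monic, and Schur of degree $k-1$.
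The constant coefficient is $r$.
For fixed $r$, the map on the remaining coefficients is the identity plus $r$ times the reversal, so its determinant is $(1-r^2)^l$ or $(1+r)(1-r^2)^l$, where $l=\lfloor(k-1)/2\rfloor$.
Either has integral at most $2$ over $(-1,1)$.
By induction, the Schur polynomials of degree $n$ have volume at most $2^n$.
\end{proof}

A design could ignore a coordinate on which its gain nearly vanishes.
The second lemma shows that few coordinates can be ignored in this way.
Let $\eta:=n^{-8}$, and call an entry $K_i$ \emph{small} if $|K_i|\le\eta\|K\|$.

\begin{lem}\label{lem:dense}
For large $n$, there is an integer $q=O(\log n)$ such that, with probability at least $7/8$, every stabilizing gain for \eqref{eq:prior} has fewer than $q$ small entries.
\end{lem}
\begin{proof}
We first approximate $\mathcal K$ by a small finite set.
As in \cite{ZLDOS23}, we parametrize $\mathcal K$ by Ackermann's formula.
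Let $f$ be the last row of $\mathcal C_*^{-1}$.
If $L\in\mathcal K$ gives the closed-loop eigenvalues $z_1,\dots,z_n$, then
\[
L=-f\prod_{i=1}^n(A_*-z_iI)=-fA_*^n\exp\Bigl(-\sum_{j\ge1}\frac{p_j}{j}A_*^{-j}\Bigr),
\qquad p_j:=\sum_{i=1}^n z_i^j\in[-n,n].
\]
Let $\theta:=\eta(a-1)/4$ and $h:=\lceil\log_a(2n/\theta)\rceil$.
Divide $[-n,n]^h$ into at most $(2n/\theta+1)^h$ cubes of side at most $\theta$.
Form $\mathcal N\subset\mathcal K$ by selecting one gain for each cube that contains some $(p_1,\dots,p_h)$.
Then $\log|\mathcal N|=O(\log^2n)$.
Every $L\in\mathcal K$ equals $L'e^X$ with $L'\in\mathcal N$ and
\[
\|X\|\le\frac{\theta+2na^{-h}}{a-1}\le\frac\eta2.
\]
Hence $\|L-L'\|\le\eta\|L'\|$.

Now suppose that $KS\in\mathcal K$ and that $K$ has small entries on a set $\mathcal J$ of $q$ indices, with complement $\mathcal I$.
Take $L'\in\mathcal N$ as above for $L=KS$, let $\ell:=L'/\|L'\|$, and divide $K$ by $\|L'\|$.
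Then $\|KS-\ell\|\le\eta$ and, since $\|\Delta\|\le1/2$, we have $\|K\|\le4$.
Setting the entries in $\mathcal J$ to zero gives a row $\tilde K$ with
\[
\|\tilde KS-\ell\|\le\zeta:=7\sqrt n\,\eta.
\]
The two blocks of $\tilde KS$ are $K_{\mathcal I}S_{\mathcal{II}}$ and $K_{\mathcal I}\Delta_{\mathcal{IJ}}$.
Thus, $y:=\ell_{\mathcal I}S_{\mathcal{II}}^{-1}$ satisfies $\|y-K_{\mathcal I}\|\le2\zeta$, and for large $n$,
\begin{equation}\label{eq:event}
\|y\|\ge\tfrac23(1-\zeta)-2\zeta\ge\tfrac12,
\qquad
\|y\Delta_{\mathcal{IJ}}-\ell_{\mathcal J}\|\le2\zeta.
\end{equation}

Fix $L'$ and $\mathcal J$, and condition on $S_{\mathcal{II}}$, which determines $y$.
If $\|y\|\ge1/2$, some entry of $y$ has modulus at least $1/(2\sqrt n)$.
The $q$ entries of $y\Delta_{\mathcal{IJ}}$ are then independent, with densities at most $n^{9/2}$.
So \eqref{eq:event} has probability at most $(4\zeta n^{9/2})^q=(28n^{-3})^q$.
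For $n\ge28$, the union over $L'$ and $\mathcal J$ has probability at most $|\mathcal N|n^{-q}$.
Taking $q:=\lceil\log(8|\mathcal N|)/\log n\rceil$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coord}]
Let $K$ be stabilizing for some $S$. By \eqref{eq:gainlow}, $\|K\|\ge(a-1)/2$.
Write $KS=\sum_iK_iS_i$, where $S_i$ is the $i$th row of $S$.
If $K_i$ is not small, then Lemma~\ref{lem:vol} gives
\begin{equation}\label{eq:row}
\Pr(KS\in\mathcal K\mid S_l,\ l\ne i)\le\frac{\vol\mathcal K}{(2n^{-4}|K_i|)^n}
\le\frac1{|\det\mathcal C_*|}\Bigl(\frac{2n^{12}}{a-1}\Bigr)^n=:\psi.
\end{equation}
An entry of largest modulus is not small. Hence \eqref{eq:kraft} gives $1/2\le2^b\psi$, which proves the first claim.

For the second claim, we use the rectangle method from communication complexity \cite{KN97}.
A transcript $\tau$ determines all inputs and quantizers of its run, and the output $K^\tau$.
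Under these inputs, $x_i(k)=S_i\xi(k)$, where $\xi$ is the trajectory of $(A_*,B_*)$ from the origin.
Since the quantizers are coordinatewise, the set of matrices $S$ producing $\tau$ is a product $\Omega=\Omega_1\times\dots\times\Omega_n$ of sets of rows.
Let $w_\tau:=\Pr(S\in\Omega,\ K^\tau S\in\mathcal K)$.

The sum of $w_\tau$ over transcripts of cost at most $b$ is at least $1/2$.
Transcripts with $w_\tau\le\Pr(\Omega)/8$ contribute at most $1/8$.
By Lemma~\ref{lem:dense}, so do those for which $K^\tau$ has at least $q$ small entries.
For any remaining transcript and any $i$ such that $K^\tau_i$ is not small, \eqref{eq:row} gives
\[
\frac18\prod_l\Pr(\Omega_l)<w_\tau\le\psi\prod_{l\ne i}\Pr(\Omega_l),
\]
so $\Pr(\Omega_i)<8\psi$.
Using $n-q$ such indices, we obtain $w_\tau\le\Pr(\Omega)\le(8\psi)^{n-q}$.
Therefore, $1/4\le2^b(8\psi)^{n-q}$, and the second claim follows for sufficiently large $c$ and $n_0$.
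\end{proof}

\subsection{Proof of the lower bounds in Theorem~\ref{thm:main}}
Let $U$ be the cyclic shift $e_1\mapsto e_2\mapsto\dots\mapsto e_n\mapsto e_1$, and let $\kappa:=1-2n^{-3}$.

For item~1, take $A_*=\kappa\alpha U^m$, $B=[e_1\ \cdots\ e_m]$, and $\varepsilon=n^{-3}$.
If $\|A-A_*\|\le\varepsilon$, then $\|F\|\le1$ and $\|F^j-U^{mj}\|\le3jn^{-3}$.
Hence $\|C-I\|\le3n^{-3/2}\le1/2$, and $(A,B)\in\Sigma$.
Theorem~\ref{thm:cert} with $n_u=n$ and $a=\alpha(1-3n^{-3})$, together with $(n-m)^3\ge n^3-3n^2m$, gives
\[
b^{\rm cert}\ge\frac{n^3}{6m}\log\alpha-O(n^2\log n).
\]

For items~2 and~3, take $A_*=\kappa\alpha U$ and $B_*=\kappa e_1$ in \eqref{eq:prior}.
Then $\kappa\|S\|\le1$, $\kappa\|S\|\|S^{-1}\|\le1$, and $C=S\diag(\kappa,\dots,\kappa^n)$, so $(A,B)\in\Sigma$ for large $n$.
Moreover, $\log|\det\mathcal C_*|=\frac{n(n-1)}2\log\alpha-O(1)$.
Theorem~\ref{thm:coord} with $a=\sqrt\alpha$ gives the bounds on $b^{\rm gain}$ and $b^{\rm gain}_\square$.
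Finally, $b^{\rm cert}_\square\ge b^{\rm gain}_\square$.
\qed

\section{Designs attaining the upper bounds}\label{sec:up}
Throughout this section, $(A,B)\in\Sigma$ and $n\ge4$. Note that $M\ge4n$.

\subsection{Preliminaries}\label{ssec:prelim}
We use the classical block controller form \cite{L67}.
Let $G_0:=I_m$. Since $C$ is invertible, there are unique $G_1,\dots,G_\nu\in\R^{m\times m}$ with $\sum_{l=0}^\nu F^{\nu-l}BG_l=0$.
Define
\begin{equation}\label{eq:T}
T_j:=\sum_{l=0}^{j-1}F^{j-1-l}BG_l,\qquad T:=[T_1\ \cdots\ T_\nu],\qquad G:=[G_1\ \cdots\ G_\nu].
\end{equation}
Let $J\in\R^{n\times n}$ have blocks $I_m$ on its first block subdiagonal and zeros elsewhere, and let $\Pi:=[e_1\ \cdots\ e_m]$.

\begin{lem}\label{lem:form}
The matrix $T$ is invertible, $T^{-1}FT=J-\Pi G$, and $T^{-1}B=\Pi$.
Moreover, $\|G\|_{\rm F}$, $\|T_j\|$, and $\|T^{-1}\|$ are at most $M/2$.
\end{lem}
\begin{proof}
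The matrix $T$ is $C$ times a block upper triangular matrix with identity diagonal blocks.
So $T$ is invertible, and $T^{-1}$ and $C^{-1}$ have the same last block row.
The identities follow from $T_1=B$ and $FT_j=T_{j+1}-BG_j$, where $T_{\nu+1}=0$.

The $G_l$ are the blocks of $-C^{-1}F^\nu B$, so $\|G\|_{\rm F}\le\sqrt m/\rho$ and $\|T_j\|\le1+\sqrt n/\rho$.
By $T^{-1}F=(J-\Pi G)T^{-1}$, each block row of $T^{-1}$ other than the last is the next one times $F$.
Each thus has norm at most $1/\rho$, and $\|T^{-1}\|\le\sqrt\nu/\rho$.
\end{proof}

Let $\bar\alpha:=(1+1/n)\alpha$ and
\[
D=\diag(d_1,\dots,d_n):=\diag(\bar\alpha I_m,\bar\alpha^2I_m,\dots,\bar\alpha^\nu I_m).
\]
The next lemma separates the accuracy needed for a gain from that needed for a Lyapunov matrix.

\begin{lem}\label{lem:acc}
If $Y\in\R^{m\times n}$ satisfies
\begin{equation}\label{eq:Y}
\|(YT-G)D\|\le M^{-2},
\end{equation}
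then $K:=\alpha Y$ is stabilizing. If, in addition, $W\in\R^{n\times n}$ satisfies
\begin{equation}\label{eq:W}
\|D^{-1}(WT-I)D\|\le M^{-2},
\end{equation}
then $W$ is invertible and $(K,\,W^{-1}D^2W^{-\top})$ is a certificate.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:form},
\[
(TD)^{-1}(A+BK)TD=\frac{\alpha}{\bar\alpha}\bigl(J+\Pi(YT-G)D\bigr),
\]
which has norm at most $(1+M^{-2})/(1+1/n)<1$.
Under \eqref{eq:W}, the matrix $\Lambda:=D^{-1}W$ satisfies $\|\Lambda TD-I\|\le M^{-2}$. Therefore,
\[
\|\Lambda(A+BK)\Lambda^{-1}\|\le\frac{(1+M^{-2})^2}{(1-M^{-2})(1+1/n)}\le\frac{1+4M^{-2}}{1+1/n}<1,
\]
which is \eqref{eq:cert} for $P=\Lambda^{-1}\Lambda^{-\top}$.
\end{proof}

Call $v=\sum_{l=0}^\nu F^lBw_l$ a \emph{probe} if the vectors $w_l\in\R^m$ are known to the design.
Probes can be measured along a single trajectory by using inputs that dominate the current state, a device taken from \cite{CH21}.

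\begin{lem}\label{lem:probe}
Let $v$ be a probe and let $\epsilon>0$.
\begin{enumerate}
\item Given a bound $R\ge\max\{\|v\|,\epsilon\}$, hypercubic quantizers yield $\hat v$ with $\|\hat v-v\|\le\epsilon$ at cost $n\log\lceil4\sqrt nR/\epsilon\rceil$.
\item Given a row $w$ and a scalar $y$, one bit yields the sign of a number within $\epsilon$ of $y-wv$, where zero counts as positive.
\end{enumerate}
\end{lem}
\begin{proof}
A bound on $\|x(k)\|$ is always available from \eqref{eq:sys}, \eqref{eq:class}, and the past inputs.
Apply $u(k+\nu-l)=\mu\alpha^{-l}w_l$ for $l=0,\dots,\nu$, using one-cell quantizers at the intermediate times.
Then $x:=x(k+\nu+1)=A^{\nu+1}x(k)+\mu v$.
A large known $\mu$ thus makes $\|x/\mu-v\|$ as small as desired.
For item~1, make it at most $\epsilon/2$, use $E=2\mu R$ and $N=\lceil4\sqrt nR/\epsilon\rceil$, and divide the center of the reported cell by $\mu$.
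For item~2, use the half-space $\{x:wx\le\mu y\}$ and its complement.
\end{proof}

\subsection{Proof of the upper bounds in Theorem~\ref{thm:main}}
All the designs begin by estimating $G$. They then obtain $Y$, and $W$ if required, in one of two ways.

\subsubsection{Estimating the coefficients}
The columns of $C$ are probes of norm at most $1$.
By Lemma~\ref{lem:probe}, $O(n^2\log M)$ bits give $\hat C$ with $\|\hat C-C\|\le\rho/(8M)$, and hence $\|(\hat C-C)\hat C^{-1}\|\le1/(4M)$.

For each column $y$ of $F^\nu B$, we solve $y+Cw=0$ by iterative refinement \cite{M67}, starting from $w=0$.
The residual $r:=y+Cw$ is a probe, and initially $\|r\|\le1$.
Given $\|r\|\le R$, obtain $\hat r$ with $\|\hat r-r\|\le R/(2M)$ and replace $w$ by $w-\hat C^{-1}\hat r$.
The new residual is
\[
(r-\hat r)+(\hat C-C)\hat C^{-1}\hat r,
\]
and has norm at most $R/M$.
After $\lceil8+\log d_n/\log M\rceil$ rounds per column, we have an estimate $\hat G$ with
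\[
\|\hat G-G\|_{\rm F}\le\frac{\sqrt m}{\rho}\,\frac{M^{-8}}{d_n}\le\frac{M^{-7}}{d_n}.
\]
Each round costs $O(n\log M)$ bits and $\log d_n=O(\nu)$, so the cost so far is $O(n^2\log M)$.

Define $\tilde T$ by substituting $\hat G$ for $G$ in \eqref{eq:T}.
This matrix is not known, but its columns are probes. They have norm at most $M$, because
\begin{equation}\label{eq:Ttilde}
\|\tilde T-T\|\le\nu\|\hat G-G\|_{\rm F}\le M^{-6}/d_n.
\end{equation}

\subsubsection{Hypercubic design}
Measure column $j$ of $\tilde T$ to accuracy $M^{-6}/d_j$, and call the resulting matrix $\hat T$. The cost is
\[
n\sum_{j=1}^n\log d_j+O(n^2\log M)=\frac{n^3}{2m}\log\alpha+O(n^2\log M).
\]
By \eqref{eq:Ttilde}, $\|\hat T-T\|\le\|(\hat T-T)D\|\le(\sqrt n+1)M^{-6}\le M^{-5}$.
Let $W:=\hat T^{-1}$ and $Y:=\hat GW$.
By Lemma~\ref{lem:form}, $\|W\|\le M$ and $\|Y\|\le M^2$.
The identities
\[
YT-G=Y(T-\hat T)+(\hat G-G),\qquad WT-I=W(T-\hat T)
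\]
now give \eqref{eq:Y} and \eqref{eq:W}.
Only hypercubic quantizers have been used, so item~3 is proved.

\subsubsection{Design with one-bit refinement}
Measure the columns of $\tilde T$ only to accuracy $M^{-5}$, at cost $O(n^2\log M)$.
The result $\hat T$ satisfies $\|\hat T^{-1}\|\le M$, and $X:=\hat T^{-1}\tilde T-I$ satisfies $\|X\|\le M^{-3}$.
This estimate is never improved. It serves as a preconditioner in the following lemma.

\begin{lem}\label{lem:sign}
Given a row $y$ with $\|y\|_\infty\le M$ and tolerances $\tau_1,\dots,\tau_n\in(0,1]$, the design can find a row $w$ such that
\[
|(y-wT)_j|\le\tau_j+M^{-3}/d_n\qquad\forall j,
\]
at cost at most $(1+O(1/n))\sum_j\log(1/\tau_j)+O(n\log M)$.
\end{lem}
\begin{proof}
Let $\gamma:=1/2+1/n$ and $R_t:=M\gamma^t$. Start from $w=0$, and write $r:=y-w\tilde T$.
In round $t=0,1,\dots$, call $j$ \emph{active} if $R_t>\tau_j/2$.
For active $j$, use Lemma~\ref{lem:probe} to obtain the sign $s_j\in\{-1,1\}$ of a number within $R_t/(2n)$ of $r_j$. Otherwise, set $s_j:=0$.
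Replace $w$ by $w+\frac12R_ts\hat T^{-1}$, so that $r$ becomes
\[
r-\tfrac12R_ts-\tfrac12R_tsX,\qquad\text{where }\|sX\|\le\sqrt nM^{-3}\le1/n.
\]
Stop when no index is active.

If $j$ is active and $|r_j|\le R_t$, then $|r_j-R_ts_j/2|\le R_t/2+R_t/(2n)$, so the new entry has modulus at most $R_{t+1}$.
By induction, $|r_j|\le R_t$ at the first round $t$ in which $j$ is inactive.
From then on, $r_j$ changes in total by at most $\sum_{t'\ge t}R_{t'}/(2n)=R_t/(n-2)$.
Hence $|r_j|\le2R_t\le\tau_j$ at termination.

Since $\|\tilde T^{-1}\|\le M$, we have $\|w\|\le\sqrt n(M+1)M\le M^3$, and \eqref{eq:Ttilde} gives the claimed accuracy.
Index $j$ is active in $\lceil\log(2M/\tau_j)/\log(1/\gamma)\rceil$ rounds, at one bit each, and $1/\log(1/\gamma)=1+O(1/n)$.
\end{proof}

To obtain $Y$, apply Lemma~\ref{lem:sign} to each row of $\hat G$ with $\tau_j=M^{-3}/d_j$.
Every entry of $(YT-G)D$ then has modulus at most $3M^{-3}$, which implies \eqref{eq:Y} because $3n\le M$.
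Since $m\sum_j\log d_j=O(n^2)$, the cost is $O(n^2\log M)$. This proves item~2.

To obtain row $i$ of $W$, apply the lemma to $y=e_i^\top$ with $\tau_j=M^{-3}\min\{1,d_i/d_j\}$.
Every entry of $D^{-1}(WT-I)D$ then has modulus at most $2M^{-3}$, which implies \eqref{eq:W}.
Since
\[
\sum_{i<j}\log\frac{d_j}{d_i}=m^2\,\frac{\nu^3-\nu}{6}\log\bar\alpha\le\frac{n^3}{6m}\log\alpha+O(n^2),
\]
the total cost is at most $\frac{n^3}{6m}\log\alpha+O(n^2\log M)$.
This proves item~1 and completes the proof of Theorem~\ref{thm:main}.
\qed

\subsection{Proof of Proposition~\ref{prop:LY}}
Let $Z$ have the columns $z(k):=(u(k),x(k))$ for $k=0,\dots,2n$.
Let $K_*$ be a stabilizing gain, and let $P_*$ solve $(A+BK_*)P_*(A+BK_*)^\top-P_*+I=0$.
The proof of \cite[Cor.~1]{LY26} uses persistent excitation only through a lower bound on $\SVMin(Z)$.
With their parameters $\omega=1$ and $\eta_2=1/2$, its explicit thresholds give the following statement.
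There is an absolute constant $c$ such that, if $\Gamma$ is an upper bound on each of
\[
2n+1,\quad\alpha,\quad\|K_*\|,\quad\|P_*\|,\quad1/\SVMin(Z),
\]
and $\delta\le\Gamma^{-c}$, then the SDP is feasible and every optimal solution gives a certificate.
We show that $\Gamma=(\alpha^nM)^{O(1)}$ is admissible on all of $\Sigma$.

Take $K_*:=\alpha GT^{-1}$.
Then $(A+BK_*)^j=\alpha^jTJ^jT^{-1}$, which vanishes for $j\ge n$.
Lemma~\ref{lem:form} gives the required bounds on $K_*$ and $P_*$.

Next, $\mathcal C:=[B\ AB\ \cdots\ A^{n-1}B]$ satisfies $\SVMin(\mathcal C)\ge\rho$.
By the Cayley--Hamilton theorem, $A^k=\sum_{l=0}^{n-1}g_{kl}A^l$.
The coefficient vector equals $\mathcal C^{-1}A^kB$, and has norm at most $\alpha^{2n}/\rho$ for $k\le2n$.
For the chosen input,
\[
z(n+j)-\sum_{l=0}^{n-1}g_{n+j,l}\,z(l)=
\begin{cases}(1,0),&j=0,\\(0,A^{j-1}B),&1\le j\le n.\end{cases}
\]
Thus, $Z\Theta=\diag(1,\mathcal C)$ for a matrix $\Theta$ of norm at most $(\alpha^nM)^{O(1)}$, and $\SVMin(Z)\ge\rho/\|\Theta\|$.

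We may therefore choose $\delta\le1$ with $\log(1/\delta)=O(n+\log M)$.
The range update of \cite{LY26} is $E_{k+1}=\alpha(\|\hat x(k)\|+\sqrt n\delta)+1$, where the quantized state $\hat x(k)$ is within $\sqrt n\delta$ of $x(k)$.
It gives $E_k\le2^{O(n)}$ for $k\le2n+1$.
With $N_k=\lceil E_k/\delta\rceil$, the cost is $n\sum_{k=0}^{2n+1}\log N_k=O(n^3+n^2\log M)$.
\qed

\section{Conclusion}\label{sec:end}
For the noise-free class \eqref{eq:class} with $m\log M=o(n)$, this paper determined to leading order the number of bits needed to learn a static gain with a Lyapunov matrix.
For one input, it did the same for coordinatewise quantization, with or without a Lyapunov matrix.
In that case, either requirement forces a cost cubic in the dimension, while a nearly quadratic cost is achievable for fixed $\rho$ when both are dropped.

Several questions remain open.
For $m>1$, our bounds place the coefficient of $(n^3/m)\log\alpha$ in $b^{\rm cert}_\square$ only between $1/6$ and $1/2$.
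For $m=1$ and fixed $\rho$, the bounds on $b^{\rm gain}$ differ by a factor of order $\log n$.
Finally, the lower bounds remain valid when the inputs are bounded, but we do not know the optimal constants in that setting.

\footnotesize
\begin{thebibliography}{99}
\bibitem{DT20} C.~De~Persis and P.~Tesi, ``Formulas for data-driven control: Stabilization, optimality, and robustness,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~3, pp.~909--924, 2020.
\bibitem{DT21} C.~De~Persis and P.~Tesi, ``Low-complexity learning of linear quadratic regulators from noisy data,'' \emph{Automatica}, vol.~128, 109548, 2021.
\bibitem{WCM22} H.~J. van~Waarde, M.~K. Camlibel, and M.~Mesbahi, ``From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~1, pp.~162--175, 2022.
\bibitem{NFZE07} G.~N. Nair, F.~Fagnani, S.~Zampieri, and R.~J. Evans, ``Feedback control under data rate constraints: An overview,'' \emph{Proc. IEEE}, vol.~95, no.~1, pp.~108--137, 2007.
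\bibitem{LY26} Z.~Li and G.~Yang, ``Data-driven control of linear systems using quantized data,'' arXiv:2610.05724, 2026.
\bibitem{TCI25} I.~Takaki, A.~Cetinkaya, and H.~Ishii, ``Trade-off in quantization between data-driven design and control inputs,'' \emph{IFAC-PapersOnLine}, vol.~59, no.~4, pp.~103--108, 2025.
\bibitem{HKH26} B.~Han, V.~Kostina, and B.~Hassibi, ``Quantized online LQR,'' arXiv:2604.11930, 2026.
\bibitem{TZMMP22} A.~Tsiamis, I.~Ziemann, M.~Morari, N.~Matni, and G.~J. Pappas, ``Learning to control linear systems can be hard,'' in \emph{Conference on Learning Theory}, 2022, pp.~3820--3857.
\bibitem{ZLDOS23} X.~Zeng, Z.~Liu, Z.~Du, N.~Ozay, and M.~Sznaier, ``On the hardness of learning to stabilize linear systems,'' arXiv:2311.11151, 2023.
\bibitem{FB86} M.~Fu and B.~R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Trans. Autom. Control}, vol.~31, no.~12, pp.~1097--1103, 1986.
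\bibitem{SHW26} A.~Shakouri, M.~Heidema, and H.~J. van~Waarde, ``Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback,'' arXiv:2608.19010, 2026.
\bibitem{PD26} A.~Peregudin and N.~T. Dinh, ``Exact noise limits for bounded scalar stabilization experiments,'' arXiv:2609.39895, 2026.
\bibitem{P00} T.~Penzl, ``Eigenvalue decay bounds for solutions of Lyapunov equations: The symmetric case,'' \emph{Systems \& Control Letters}, vol.~40, no.~2, pp.~139--144, 2000.
\bibitem{F89} A.~T. Fam, ``The volume of the coefficient space stability domain of monic polynomials,'' in \emph{IEEE International Symposium on Circuits and Systems}, 1989, pp.~1780--1783.
\bibitem{KN97} E.~Kushilevitz and N.~Nisan, \emph{Communication Complexity}. Cambridge University Press, 1997.
\bibitem{L67} D.~G. Luenberger, ``Canonical forms for linear multivariable systems,'' \emph{IEEE Trans. Autom. Control}, vol.~12, no.~3, pp.~290--293, 1967.
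\bibitem{CH21} X.~Chen and E.~Hazan, ``Black-box control for linear dynamical systems,'' in \emph{Conference on Learning Theory}, 2021.
\bibitem{M67} C.~B. Moler, ``Iterative refinement in floating point,'' \emph{J. ACM}, vol.~14, no.~2, pp.~316--321, 1967.
\end{thebibliography}

\end{document}
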